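\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,booktabs}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ggl}{\bm\lambda}
\newcommand{\lrbr}[1]{\left\{#1\right\}}
\def\a{\mathbf a}\def\b{\mathbf b}\def\cc{\mathbf c}\def\e{\mathbf e}
\def\oo{\mathbf o}\def\s{\mathbf s}\def\tb{\mathbf t}\def\uu{\mathbf u}
\def\vv{\mathbf v}\def\w{\mathbf w}\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}
\def\Ab{\mathsf A}\def\Db{\mathsf D}\def\Ib{\mathsf I}\def\Jb{\mathsf J}
\def\Pb{\mathsf P}\def\Qb{\mathsf Q}\def\Sb{\mathsf S}\def\Wb{\mathsf W}
\def\cA{\mathcal A}\def\BB{\mathcal B}\def\CC{\mathcal C}\def\DD{\mathcal D}
\def\FF{\mathcal F}\def\GG{\mathcal G}\def\KK{\mathcal K}\def\LL{\mathcal L}
\def\cS{\mathcal S}\def\TT{\mathcal T}\def\UU{\mathcal U}\def\VV{\mathcal V}
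\def\XX{\mathcal X}\def\CPP{\mathcal{CPP}}\def\COP{\mathcal{COP}}
\DeclareMathOperator{\dom}{dom}\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\cl}{cl}\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem*{rem}{Remark}

\begin{document}

\title{Counting quadratic underestimators for optimal\\ value functions of nonconvex all-quadratic problems\\ via smooth parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gabl and Bomze showed that the optimal value function of a quadratically constrained quadratic problem (QCQP) with compact feasible set is the pointwise supremum of the quadratic cuts supplied by a copositive dual. We strengthen this limit statement to uniform approximation by finitely many cuts, relax compactness to a growth condition, and determine the worst-case order of the number of cuts. If the value function depends on $d$ variables and is Lipschitz, for instance if the feasible set is a polytope, then $O(\eps^{-d/2})$ cuts achieve accuracy $\eps$. This is the order known for convex and semiconvex functions, while the bound available for nonconvex Lipschitz value functions was $O(\eps^{-d})$. The order $\eps^{-d/2}$ persists exactly for H\"older exponents above $1-1/d$. We also find the order for all smaller exponents, for discontinuous value functions, and for unions of polytopes. Cuts with diagonal Hessian have the same supremum, but for $d\ge3$ they need order $\eps^{-(d-1)}$ even over a box. Every upper bound comes with a matching lower bound.
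\end{abstract}

\noindent\textbf{Keywords:} Quadratic optimization, conic optimization, Benders decomposition, semialgebraic geometry

\section{Introduction}

Decomposition methods treat an optimization problem in the two-level form
\begin{equation}\label{eqn:top}
v^*:=\inf_{\x\in\R^d}\lrbr{f_0(\x)+\phi(\x)\colon \x\in\FF_0},
\qquad
\phi(\x):=\inf_{\y\in\R^{n_y}}\lrbr{f(\x,\y)\colon(\x,\y)\in\FF},
\end{equation}
and replace $\phi$ by the maximum of finitely many underestimators. We consider a quadratic function $f$ and a set $\FF$ described by quadratic constraints, or more generally by polynomial ones. Neither is assumed convex, so $\phi$ may have concave kinks, infinite slopes and jumps.

For compact $\FF$, Gabl and Bomze \cite[Theorems 7 and 8]{GB} express $\phi(\x)$ as the value of a conic problem whose dual feasible set does not depend on $\x$. Each dual feasible point yields a quadratic underestimator of $\phi$, which we call a \emph{cut}. They show that $\phi$ is the pointwise supremum of all cuts, that cuts with diagonal Hessian already suffice for this, and that every quadratic underestimator is recovered in the limit. These results do not say how many cuts a model of prescribed accuracy requires. That number is the size of the master problem, and we determine its order.

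\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, bounds the number of cuts needed to approximate $\phi$ uniformly within $\eps$. A discontinuous $\phi$ has no such approximation for small $\eps$, so in that case we also allow a tolerance $\eta$ in the argument. The set $\FF$ need not be bounded.
\item For finite unions of polytopes, which include bounded mixed-binary linear sets, the dependence on $\eta$ is only polylogarithmic (Theorem~\ref{thm:poly}).
\item All these bounds are attained by QCQPs with compact feasible sets, including the logarithmic factors (Theorem~\ref{thm:lower}). In particular, the diagonal relaxation of \cite{GB}, which preserves the optimal value, can be far more expensive in cuts.
\end{itemize}
Table~\ref{tab} collects the orders. The dimension $n_y$ enters only the constants.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
class of instances & arbitrary cuts & diagonal cuts\\
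\midrule
$\FF$ a polytope, or $\phi$ Lipschitz & $\eps^{-d/2}$ & $\eps^{-(d-1)}$\\
$\phi$ H\"older with exponent $\alpha$ & $\eps^{-\max\{d/2,\,(d-1)/(2\alpha)\}}$ & $\eps^{-(d-1)/\alpha}$\\
$\FF$ a finite union of polytopes & $\eps^{-d/2}\log^d(1/\eta)$ & $\eps^{-d/2}\eta^{-(d-1)}$\\
general QCQP & $\eps^{-d/2}\eta^{-(d-1)/2}$ & $\eps^{-d/2}\eta^{-(d-1)}$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of cuts for $d\ge3$. At $\alpha=1-1/d$, arbitrary cuts need an extra factor $\log(1/\eps)$. The theorems also cover $d=1,2$.}\label{tab}
\end{table}

\subsection{Relation to prior work}

The conic reformulations behind \cite{GB} go back to Burer \cite{Burer}. Cifuentes, Dey and Xu \cite{CDX} also use copositive dual solutions to bound value functions, in their case of mixed-binary quadratic problems. They prove strong duality for bounded feasible sets or convex objectives and show that it can fail otherwise.

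For convex Lipschitz functions, $O(\eps^{-d/2})$ affine underestimators suffice by the theorem of Dudley \cite{Dudley} and Bronshtein and Ivanov \cite{BI}; see \cite{Pirani} for recent work on such cuts in difference-of-convex decompositions. In max-plus approximation, the same order is known for semiconvex functions and quadratics with one common Hessian \cite{AGL,GMQ}. A single concave kink destroys semiconvexity, so these results do not cover \eqref{eqn:top}.

For nonconvex Lipschitz value functions, Ahmed, Cabral and Freitas Paulo da Costa \cite{ACF} use reverse-norm and augmented Lagrangian cuts. Zhang and Sun \cite{ZS} use generalized conjugacy cuts and prove upper and lower iteration bounds of order $\eps^{-d}$. The underlying covering argument gives $O(\eps^{-d/\alpha})$ cuts for H\"older exponent $\alpha$. We know of no better bound for QCQP value functions, and for arbitrary cuts our exponents are at most half as large. The two kinds of results differ in scope. Those of \cite{ZS} concern algorithms and hold uniformly over Lipschitz functions. Ours concern the smallest model of a fixed instance.

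Our main tool is the Yomdin--Gromov parametrization in the cellular form of Binyamini and Novikov \cite{BN}. Semialgebraic structure has been used before for piecewise polynomial approximation \cite{Yomdin,BANM}, where a polynomial matters only on its own piece. A cut has to stay below $\phi$ everywhere, and Section~\ref{sec:charts} shows how to achieve this. We also use the Pasch--Hausdorff envelope, the proximal hull, McShane's extension and Minty's parametrization, for which see \cite{RW}. The first of these also serves as the regularization in \cite{ZS}. Our lower bounds use the regions introduced by Macbeath \cite{Macbeath}.

\section{Preliminaries, definitions, and notation}

Vectors are bold, matrices sans-serif, and most sets calligraphic. We write $\e$ for the all-ones vector, $\e_i$ for the unit vectors, $\Ib$ for the identity, $\|\cdot\|$ for the Euclidean norm and $\bd$ for the topological boundary. The symmetric and the positive semidefinite matrices form $\cS^n$ and $\cS^n_+$, with trace inner product $\bullet$. A \emph{quadratic} is a polynomial of degree at most two. An \emph{underestimator} of a function lies below it on all of $\R^d$. A number is \emph{dyadic} if it belongs to $\{1,\frac12,\frac14,\dots\}$. For a function $\psi$ we put
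\[
\psi^\eta(\x):=\inf\lrbr{\psi(\x')\colon\|\x'-\x\|\le\eta}.
\]
Constants in $O(\cdot)$ may depend on the instance, but never on the tolerances $\eps,\eta$ or the scales $\delta,h$ used below.

\subsection{Semialgebraic prerequisites}

A set is semialgebraic if it is a finite Boolean combination of sets given by polynomial inequalities. A function is semialgebraic if its graph is, and a family $(\VV_p)$ is semialgebraic if $\{(p,\vv)\colon\vv\in\VV_p\}$ is. We use the following facts from \cite[Chapter 2]{BCR}. First-order definitions preserve semialgebraicity. Semialgebraic maps do not increase dimension, and injective ones preserve it. The boundary of a semialgebraic subset of $\R^d$ has dimension at most $d-1$.

A \emph{basic cell} is a product $\CC_1\times\dots\times\CC_l$ in which each factor is $(0,1)$ or $\{0\}$. A continuous map $\Phi$ from a basic cell to $\R^l$ is \emph{cellular} if each $\Phi_i$ depends only on the first $i$ variables and is strictly increasing in the $i$-th.

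\begin{thm}[Binyamini and Novikov \cite{BN}]\label{thm:YG}
For a semialgebraic family of subsets of a fixed bounded subset of $\R^l$ there is a constant $C$ with the following property. Each member is the union of the images of at most $C$ semialgebraic cellular maps of class $C^2$ whose first and second partial derivatives are bounded by $C$.
\end{thm}

This is statement $S_\ell$ of \cite{BN} for smoothness two, rescaled from the unit cube, together with the remark on families that follows it there. We call the maps \emph{charts} and omit the factors $\{0\}$. The first $i$ components of a chart are injective on $\CC_1\times\dots\times\CC_i$. Hence the number of variables on which they depend is at most the dimension of the projection of the set to the first $i$ coordinates.

\begin{thm}[Basu, Pollack and Roy \cite{BPR}]\label{thm:signs}
On a fixed semialgebraic set of dimension at most $d$, any $s\ge1$ affine functions realize $O(s^d)$ sign vectors.
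\end{thm}

The bound is stated in \cite{BPR} for real algebraic sets. It applies here because the Zariski closure of a semialgebraic set has the same dimension.

\subsection{Main assumptions}

Let $n:=1+d+n_y$, write $\z:=(1,\x,\y)\in\R^n$, and choose $\Qb\in\cS^n$ with $f(\x,\y)=\Qb\bullet\z\z\T$. Put
\[
\GG(\FF):=\cl\conv\lrbr{\z\z\T\colon(\x,\y)\in\FF},
\]
and let $\BB$ be the coordinate projection on $\cS^n$ for which $\BB(\z\z\T)=(\x,\x\x\T)$. Our first assumption is that of \cite{GB}.

\begin{asm}\label{asm:cone}
We have $\GG(\FF)=\{\Pb\in\CPP\colon\cA(\Pb)=\b\}$ for a linear map $\cA$, a vector $\b$, and a closed convex cone $\CPP\subseteq\cS^n_+$ with dual cone $\COP$.
\end{asm}

This only fixes a representation, since one can always take $\CPP=\cl\cone\GG(\FF)$ and require the upper left entry to equal one. Our results hold for every representation, including the explicit ones of \cite{Burer}. A \emph{cut} is a function
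\begin{equation}\label{eqn:cut}
g(\x)=\b\T\ggl+\w\T\x+\x\T\Wb\x
\quad\text{with}\quad
\Qb-\cA^*(\ggl)-\BB^*(\w,\Wb)\in\COP ,
\end{equation}
where stars denote adjoints. It is \emph{diagonal} if $\Wb$ is.

\begin{asm}\label{asm:growth}
The set $\FF$ is nonempty and closed, and there are $\rho,\sigma>0$ such that $f(\x,\y)\ge\sigma\|\y\|^2-\rho(1+\|\x\|^2)$ on $\FF$.
\end{asm}

The inequality holds for compact $\FF$, the case treated in \cite{GB}. It also holds if $\|\y\|=O(1+\|\x\|)$ on $\FF$, or if $f$ is strictly convex in $\y$.

\begin{asm}\label{asm:sa}
The set $\FF$ is semialgebraic.
\end{asm}

This holds for every QCQP.

\section{Finite models based on copositivity}

\subsection{Exact convexification under a growth condition}

We first reduce the search for cuts to the search for quadratic underestimators. The argument is standard conic duality, and it extends the characterization of $\phi$ in \cite{GB} to Assumption~\ref{asm:growth}.

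\begin{prop}\label{prop:transfer}
Under Assumptions~\ref{asm:cone} and~\ref{asm:growth} the following statements hold.
\begin{enumerate}
\item Let $g(\x)=\nu+\w\T\x+\x\T\Wb\x$ underestimate $\phi$, and let $\tau>0$. Then there is a cut $\tilde g$ with matrix $\Wb-\tau\Ib$ such that $\tilde g(\x)\ge g(\x)-\tau(2+\|\x\|^2)$ for all $\x$.
\item The function $\phi$ is lower semicontinuous, and for all $\x\in\R^d$,
\[
\phi(\x)=\inf\lrbr{\Qb\bullet\Pb\colon\Pb\in\GG(\FF),\ \BB(\Pb)=(\x,\x\x\T)}=\sup\lrbr{g(\x)\colon g\text{ is a cut}}.
\]
Diagonal cuts give the same supremum.
\end{enumerate}
\end{prop}

\begin{proof}
To prove 1., note that on $\FF$ we have both $f-g\ge0$ and $f-g\ge\sigma\|\y\|^2-\rho'(1+\|\x\|^2)$ for some $\rho'$. A convex combination with small positive weight on the second inequality gives $\mu>0$ with $f-g+\tau(1+\|\x\|^2)\ge\mu\|\z\|^2$ on $\FF$. For $\Sb:=\Qb-\BB^*(\w,\Wb-\tau\Ib)$ this implies
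\begin{equation}\label{eqn:coercive}
\Sb\bullet\Pb\ge\nu-\tau+\mu\Tr\Pb\qquad\text{for all }\Pb\in\GG(\FF).
\end{equation}
A nonzero $\Db\in\CPP$ with $\cA(\Db)=\oo$ is a recession direction of $\GG(\FF)$, so $\Sb\bullet\Db\ge\mu\Tr\Db>0$. By \cite[Theorem 9.1]{Rock}, the convex cone $\{(\cA(\Pb),\Sb\bullet\Pb+s)\colon\Pb\in\CPP,\ s\ge0\}$ is therefore closed. By \eqref{eqn:coercive} it does not contain $(\b,\nu-2\tau)$. Separation gives $\uu$ and $u_0\ge0$ with
\[
\cA^*(\uu)+u_0\Sb\in\COP,\qquad \b\T\uu+u_0(\nu-2\tau)<0 .
\]
If $u_0=0$, pairing with a point of $\GG(\FF)$ gives $\b\T\uu\ge0$, a contradiction. So $\ggl:=-\uu/u_0$ satisfies $\Sb-\cA^*(\ggl)\in\COP$ and $\b\T\ggl>\nu-2\tau$, as required.

For 2., let $\x_k\to\x$ and $\phi(\x_k)<t$. Feasible points $\y_k$ with $f(\x_k,\y_k)<t$ are bounded by Assumption~\ref{asm:growth}, and a limit point shows $\phi(\x)\le t$. Thus $\phi$ is lower semicontinuous. The matrices $\z\z\T$ and weak duality give ``$\ge$'' in both equalities. Now let $t<\phi(\bar\x)$. Since $\phi$ is lower semicontinuous and $\phi(\x)\ge-\rho(1+\|\x\|^2)$, the function $t-r\|\x-\bar\x\|^2$ underestimates $\phi$ for large $r$. By 1., the supremum of the diagonal cuts at $\bar\x$ is at least $t$.
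\end{proof}

\subsection{Quadratic underestimators via smooth charts}\label{sec:charts}

The following example shows how curvature and spacing have to adapt near a kink.

\begin{exmp}\label{ex:kink}
Let $\FF=[-2,2]^d\times[0,1]$ and $f(\x,y)=-y\,\e\T\x$. With $s=\e\T\x$ we have $\phi(\x)=-\max\{s,0\}$ on $[-2,2]^d$. For $t>0$, the quadratic $-(s+t)^2/(4t)$ underestimates $\phi$ with error $(|s|-t)^2/(4t)$. For $t=j^2\eps$ this error is at most $\eps$ whenever $(j-1)^2\eps\le|s|\le j^2\eps$. So $O(\eps^{-1/2})$ quadratics suffice. Their curvature is large across the kink and zero along it.
\end{exmp}

In general, charts of the graph will supply the right Hessians. Call a map $\Gamma\colon\R^k\to\R^{d+1}$ \emph{$K$-regular}, where $K>0$, if it is $K$-Lipschitz and for every $\s$ there is a matrix $\Jb$ with
\begin{equation}\label{eqn:regular}
\|\Gamma(\s+\vv)-\Gamma(\s)-\Jb\vv\|\le K\|\vv\|^2\qquad\text{for all }\vv\in\R^k .
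\end{equation}
The matrix $\Jb$ may have any rank.

\begin{prop}\label{prop:key}
Let $\chi\colon\R^d\to\R$ be $1$-Lipschitz, and let $\Gamma=(\xi,\chi\circ\xi)$ be a $K$-regular map into its graph. For every $\s\in\R^k$ and $h>0$ there is a concave quadratic underestimator $g$ of $\chi$ with
\[
g\ge\chi-(K^2+3K+1)h^2\quad\text{on }\lrbr{\xi(\s+\vv)\colon\|\vv\|\le h}.
\]
\end{prop}

\begin{proof}
Write $\Gamma(\s)+\Jb\vv=(\x_0+\Ab\vv,\ t_0+\a\T\vv)$. For all $\x$ and $\vv$, \eqref{eqn:regular} gives
\begin{align*}
\chi(\x)&\ge\chi(\xi(\s+\vv))-\|\x-\xi(\s+\vv)\|\\
&\ge t_0+\a\T\vv-2K\|\vv\|^2-\|\x-\x_0-\Ab\vv\|\\
&\ge t_0+\a\T\vv-2K\|\vv\|^2-h^{-2}\|\x-\x_0-\Ab\vv\|^2-h^2=:G(\x,\vv).
\end{align*}
The quadratic $G$ is jointly concave, and strictly concave in $\vv$, so its maximizer in $\vv$ is affine in $\x$. Hence $g(\x):=\max_\vv G(\x,\vv)$ is a concave quadratic underestimator of $\chi$. If $\x=\xi(\s+\vv)$ with $\|\vv\|\le h$, then $t_0+\a\T\vv\ge\chi(\x)-Kh^2$ and $\|\x-\x_0-\Ab\vv\|\le Kh^2$. The claim follows from $g(\x)\ge G(\x,\vv)$.
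\end{proof}

The proof needs $\Gamma$ on all of $\R^k$, whereas a chart is defined on an open cube. We bridge this by substituting
\[
\varsigma(s):=\tfrac12+\tfrac12\sin s
\]
in each variable. Near the ends of $(0,1)$ this reproduces the spacing of Example~\ref{ex:kink}.

From now on, fix a nonempty compact semialgebraic set $\XX\subset\R^d$ on which $\phi$ is to be modeled, and put $R:=\max\{2,\diam\XX\}$. Call $\TT\subseteq\XX$ \emph{$\delta$-thin} if each of its points lies within distance $R\delta$ of $\bd\TT$. In particular, $\XX$ is $1$-thin.

\begin{prop}\label{prop:thin}
Let $(\chi,\TT)$ range over a semialgebraic family of $1$-Lipschitz functions $\chi\colon\R^d\to[0,1]$ and sets $\TT\subseteq\XX$. Suppose that $\TT$ is $\delta$-thin and $0<h\le\sqrt\delta\le1$. Then $\TT$ is a union of $O(\sqrt\delta\,h^{-d})$ sets of diameter $O(h)$, on each of which some concave quadratic underestimator of $\chi$ has error $O(h^2)$. The constants depend only on the family and on $\XX$.
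\end{prop}

\begin{proof}
Assume $\TT\neq\emptyset$. Write $\hat\x:=(\x,\chi(\x))$, and let $\x^\circ$ be the lexicographically smallest point of $\bd\TT$ nearest to $\x$. Consider
\[
\VV:=\lrbr{\bigl(\widehat{\x^\circ},\ (\hat\x-\widehat{\x^\circ})/\delta\bigr)\colon\x\in\TT}\subset\R^{d+1}\times\R^{d+1}.
\]
With $\delta$ as an additional parameter, these sets form a semialgebraic family. It is uniformly bounded because $\TT$ is $\delta$-thin and $\chi$ is $1$-Lipschitz. We have $\dim\VV\le d$. The projection of $\VV$ to the first factor lies in the graph of $\chi$ over $\bd\TT$, so it has dimension at most $d-1$. By Theorem~\ref{thm:YG}, $\VV$ is the union of the images of $O(1)$ charts
\[
(\uu,\vv)\mapsto(\gamma(\uu),\zeta(\uu,\vv)),\qquad(\uu,\vv)\in(0,1)^j\times(0,1)^k,\qquad j\le d-1,\quad j+k\le d .
\]
These maps are Lipschitz and extend continuously to the closed cube. For each chart define
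\[
\Gamma(\s,\tb):=\gamma(\varsigma(\s))+\delta\,\zeta\bigl(\varsigma(\s),\varsigma(\tb/\sqrt\delta)\bigr),\qquad(\s,\tb)\in\R^j\times\R^k .
\]
This map takes values in the graph of $\chi$, since that graph is closed.

We claim that $\Gamma$ is $O(1)$-regular. First replace $\varsigma$ by $\frac12+\beta\sin$ with $0<\beta<\frac12$. The resulting map is of class $C^2$. Each differentiation in $\tb$ contributes a factor $\delta^{-1/2}$, and the factor $\delta$ absorbs two of these. So the first and second derivatives are bounded independently of $\beta$ and $\delta$, and Taylor's theorem gives \eqref{eqn:regular}. As $\beta\to\frac12$, the maps converge pointwise to $\Gamma$, and at each point their Jacobians have a convergent subsequence. Thus the Lipschitz bound and \eqref{eqn:regular} pass to the limit.

The images of the boxes $[-\frac\pi2,\frac\pi2]^j\times[-\frac\pi2\sqrt\delta,\frac\pi2\sqrt\delta]^k$ under the maps $\Gamma$ cover the graph of $\chi$ over $\TT$. Each box is covered by $O(h^{-j}(\sqrt\delta/h)^k)$ balls of radius $h$. If $k\ge1$, this is $O(\sqrt\delta\,h^{-d})$ because $j+k\le d$. If $k=0$, the same bound follows from $j\le d-1$ and $h\le\sqrt\delta$. Apply Proposition~\ref{prop:key} to each ball.
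\end{proof}

\subsection{Uniform approximation via dyadic scales}

Let $N(\eps)$ be the least number of cuts whose maximum is at least $\phi-\eps$ on $\XX$. To handle jumps and infeasible points, fix a level $M\in\R$ and let $N(\eps,\eta)$ be the least number of cuts whose maximum is at least $\min\{\phi^\eta,M\}-\eps$ on $\XX$. In both cases the maximum is at most $\phi$ everywhere.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{asm:cone}--\ref{asm:sa} hold and let $\eps,\eta\in(0,\frac12]$. Put $\kappa:=(d-1)/2$ if all cuts are admitted, and $\kappa:=d-1$ if only diagonal cuts are admitted.
\begin{enumerate}
\item Suppose that $\phi$ is finite on $\XX$ and that, for some $H>0$ and rational $\alpha\in(0,1]$,
\begin{equation}\label{eqn:holder}
\phi(\x')\ge\phi(\x)-H\|\x-\x'\|^\alpha\qquad\text{whenever }\x\in\XX,\ \|\x-\x'\|\le1 .
\end{equation}
Then
\[
N(\eps)=
\begin{cases}
O(\eps^{-d/2})&\text{if }\alpha d>2\kappa,\\
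O(\eps^{-d/2}\log(1/\eps))&\text{if }\alpha d=2\kappa,\\
O(\eps^{-\kappa/\alpha})&\text{if }\alpha d<2\kappa.
\end{cases}
\]
\item Without any continuity or finiteness assumption on $\phi$,
\[
N(\eps,\eta)=
\begin{cases}
O(\eps^{-1/2}\log(1/\eta))&\text{if }d=1,\\
O(\eps^{-d/2}\eta^{-\kappa})&\text{if }d\ge2.
\end{cases}
\]
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: normalization.}
In part 1, $\phi$ is bounded on $\XX$ by \eqref{eqn:holder} and compactness, and we take $M\ge\sup_\XX\phi$. In part 2, put $\alpha:=0$ and $H:=0$. Choose $M_0<M$ with $M_0\le\phi$ on $\XX^+:=\{\x\colon\dist(\x,\XX)\le1\}$, and let $\bar\phi:=\max\{M_0,\min\{\phi,M\}\}$. On $\XX^+$ we have $\bar\phi=\min\{\phi,M\}$. Together with $\phi(\x)\ge-\rho(1+\|\x\|^2)$, this gives a constant $r_0$ with
\begin{equation}\label{eqn:untruncate}
\bar\phi(\x)-r_0\|\x-\x_0\|^2\le\phi(\x)\qquad\text{for all }\x\in\R^d,\ \x_0\in\XX .
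\end{equation}
Put $\Lambda:=\max\{M-M_0,H\}$ and $\psi:=(\bar\phi-M_0)/\Lambda$. In part 1 we have $\psi(\x')\ge\psi(\x)-\|\x-\x'\|^\alpha$ for all $\x\in\XX$ and $\x'\in\R^d$, and we replace $\psi$ by the McShane extension
\[
\x'\mapsto\max\Bigl\{0,\ \sup_{\x\in\XX}\bigl(\psi(\x)-\|\x-\x'\|^\alpha\bigr)\Bigr\}.
\]
This does not increase $\psi$ and does not change it on $\XX$. In both parts, $\psi\colon\R^d\to[0,1]$ is now semialgebraic and lower semicontinuous, and
\begin{equation}\label{eqn:psi}
|\psi(\x)-\psi(\x')|\le\|\x-\x'\|^\alpha\qquad\text{for all }\x\ne\x' .
\end{equation}

\emph{Step 2: reduction to a covering claim.}
We will prove the following for dyadic $\eta$ and $0<\eps\le\eta^\alpha$. The set $\XX$ is a union of $O(\Sigma)$ sets $\UU$ of diameter $O(\sqrt\eps)$, where
\begin{equation}\label{eqn:sum}
\Sigma:=\sum_{\delta\text{ dyadic},\ \delta\ge\eta}(\delta^\alpha/\eps)^{d/2}\,\delta^{-\kappa},
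\end{equation}
and for each $\UU$ there is a quadratic underestimator $g$ of $\psi$ with $g\ge\psi^\eta-O(\eps)$ on $\UU$. In the diagonal case, the Hessian of $g$ is a multiple of $\Ib$.

This claim implies the theorem. Pick $\x_0\in\UU$. By \eqref{eqn:untruncate}, $M_0+\Lambda g(\x)-r_0\|\x-\x_0\|^2$ underestimates $\phi$. Proposition~\ref{prop:transfer} with $\tau=\eps$ turns it into an admitted cut that is at least $M_0+\Lambda\psi^\eta-O(\eps)$ on $\UU$. In part 1, choose a dyadic $\eta$ with $\eps\le\eta^\alpha\le2\eps$, so that $M_0+\Lambda\psi^\eta\ge\phi-2\Lambda\eps$ on $\XX$. In part 2, round $\eta$ down to a dyadic number and use $M_0+\Lambda\psi^\eta=\min\{\phi^\eta,M\}$ on $\XX$. Summing the geometric series \eqref{eqn:sum} and dividing $\eps$ by a constant gives the stated bounds.

\emph{Step 3: decomposition into scales.}
In Steps 4 and 5 we construct a semialgebraic family of functions $\psi_\delta\le\psi$, $\delta\in(0,1]$, such that
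\begin{equation}\label{eqn:contact}
\text{for every $\x$ there is $\x'$ with }\ \|\x-\x'\|\le\delta\ \text{ and }\ \psi_\delta(\x')=\psi(\x')\le\psi_\delta(\x).
\end{equation}
Given this family, put $\XX_1:=\XX$ and $\XX_\delta:=\{\x\in\XX\colon\psi_{2\delta}(\x)<\psi(\x)\}$ for $\delta\le\frac12$. By \eqref{eqn:contact}, each point of $\XX_\delta$ with $\delta\le\frac12$ lies within $2\delta$ of the complement of $\XX_\delta$. Hence every $\XX_\delta$ is $\delta$-thin.

For $\x\in\XX$, let $\delta\ge\eta$ be the smallest dyadic number with $\x\in\XX_\delta$. If $\delta>\eta$, then $\x\notin\XX_{\delta/2}$, so $\psi_\delta(\x)=\psi(\x)\ge\psi^\eta(\x)$. If $\delta=\eta$, then $\psi_\delta(\x)\ge\psi^\eta(\x)$ by \eqref{eqn:contact}. It therefore suffices, for each dyadic $\delta\ge\eta$, to split $\XX_\delta$ into $O((\delta^\alpha/\eps)^{d/2}\delta^{-\kappa})$ sets of diameter $O(\sqrt\eps)$, on each of which a quadratic underestimator of $\psi_\delta$ of the required kind has error $O(\eps)$. Note that $\eps\le\delta^\alpha$.

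\emph{Step 4: arbitrary cuts.}
Let $L:=\delta^{\alpha-1}\ge1$ and take the Pasch--Hausdorff envelope
\[
\psi_\delta(\x):=\min_{\x'}\lrbr{\psi(\x')+L\|\x-\x'\|}.
\]
It is $L$-Lipschitz and satisfies $0\le\psi_\delta\le\psi$. If $\alpha=1$, then $\psi_\delta=\psi$ and \eqref{eqn:contact} holds with $\x'=\x$. If $\alpha<1$, a minimizer $\x'\ne\x$ satisfies $L\|\x-\x'\|\le\psi(\x)-\psi(\x')\le\|\x-\x'\|^\alpha$, so $\|\x-\x'\|\le\delta$. Every minimizer also satisfies $\psi_\delta(\x')\ge\psi_\delta(\x)-L\|\x-\x'\|=\psi(\x')$. This proves \eqref{eqn:contact}.

Apply Proposition~\ref{prop:thin} with $\chi=\psi_\delta/L$, $\TT=\XX_\delta$ and $h^2=\eps/L\le\min\{\delta,\eps\}$, and multiply the resulting quadratics by $L$. The errors are $O(\eps)$, the diameters are $O(\sqrt\eps)$, and the number of sets is at most of order
\[
\sqrt\delta\,(L/\eps)^{d/2}=(\delta^\alpha/\eps)^{d/2}\,\delta^{-(d-1)/2}.
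\]

\emph{Step 5: diagonal cuts.}
Let $r:=\delta^{\alpha-2}\ge1$ and take the proximal hull, defined by
\[
E(\cc):=\min_{\vv}\lrbr{\psi(\cc+\vv)+r\|\vv\|^2},\qquad
g_\cc(\x):=E(\cc)-r\|\x-\cc\|^2,\qquad
\psi_\delta:=\max_\cc g_\cc .
\]
Each $g_\cc$ underestimates $\psi$. The function $E$ takes values in $[0,1]$ and inherits \eqref{eqn:psi}. It is continuous because $E-r\|\cdot\|^2$ is concave, so the maximum is attained.

Let $\vv$ attain $E(\x)$ and put $\x'=\x+\vv$. Then $r\|\vv\|^2\le\psi(\x)-\psi(\x')$, and \eqref{eqn:psi} gives $\|\vv\|\le\delta$. Moreover, $g_\x(\x')=\psi(\x')\le g_\x(\x)$. This proves \eqref{eqn:contact}.

For each $\x$ choose $\cc(\x)$ attaining $\psi_\delta(\x)$. From $g_{\cc(\x)}(\x)\ge g_\x(\x)$ we get $r\|\x-\cc(\x)\|^2\le E(\cc(\x))-E(\x)$, so $\|\x-\cc(\x)\|\le\delta$. For any two points $\x,\x'$, with $\cc=\cc(\x)$ and $\cc'=\cc(\x')$, expanding the squares gives
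\[
\bigl[\psi_\delta(\x')-g_\cc(\x')\bigr]+\bigl[\psi_\delta(\x)-g_{\cc'}(\x)\bigr]=2r(\x-\x')\T(\cc-\cc').
\]
Both brackets are nonnegative. Hence
\begin{equation}\label{eqn:minty}
r\|\x-\x'\|^2+\bigl[\psi_\delta(\x')-g_\cc(\x')\bigr]\le r\|(\x+\cc)-(\x'+\cc')\|^2 .
\end{equation}
By Theorem~\ref{thm:YG}, $\bd\XX_\delta$ is covered by $O(\delta^{1-d})$ balls of radius $\delta$. By thinness, the points $\x+\cc(\x)$ with $\x\in\XX_\delta$ lie in $O(\delta^{1-d})$ balls of radius $O(\delta)$. Since $\sqrt{\eps/r}\le\delta$, we can split these points into
\[
O\bigl(\delta^{1-d}(\delta^2r/\eps)^{d/2}\bigr)=O\bigl((\delta^\alpha/\eps)^{d/2}\delta^{-(d-1)}\bigr)
\]
groups of diameter at most $\sqrt{\eps/r}$. By \eqref{eqn:minty}, the points $\x$ belonging to one group form a set of diameter at most $\sqrt\eps$, and any one of their functions $g_{\cc(\x)}$ has error at most $\eps$ on that set.
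\end{proof}

\begin{rem}
For compact $\FF$ and $\XX=\dom\phi$, condition \eqref{eqn:holder} is H\"older continuity of $\phi$ on its domain. By the \L ojasiewicz inequality \cite[Section 2.6]{BCR}, it holds for some rational $\alpha$ whenever $\phi$ is continuous there.
\end{rem}

\begin{rem}
Let $\FF_0\subseteq\XX$, and replace $\phi$ in \eqref{eqn:top} by the maximum $m$ of the cuts. In part 1, the optimal value of this master problem lies in $[v^*-\eps,v^*]$. In part 2, a master minimizer $\bar\x$ with $m(\bar\x)<M-\eps$ lies within $\eta$ of a point $\x'$ with $f_0(\bar\x)+\phi(\x')\le v^*+\eps$. The same cuts serve every $f_0$ and $\FF_0$.
\end{rem}

\subsection{Polytopes and their unions}

If $\FF$ is a finite union of polytopes, the jumps of $\phi$ lie in hyperplanes. Cuts with arbitrary Hessians can exploit this.

\begin{thm}\label{thm:poly}
Let Assumption~\ref{asm:cone} hold, let $\eps,\eta\in(0,\frac12]$, and admit all cuts.
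\begin{enumerate}
\item If $\FF$ is a nonempty polytope and $\XX\subseteq\dom\phi$, then \eqref{eqn:holder} holds with $\alpha=1$, and $N(\eps)=O(\eps^{-d/2})$.
\item If $\FF$ is a nonempty finite union of polytopes, then $N(\eps,\eta)=O(\eps^{-d/2}\log^d(1/\eta))$.
\end{enumerate}
\end{thm}

\begin{proof}
Hoffman's bound \cite{Hoffman} states that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation, with a constant independent of the right-hand side. Hence the nonempty fibers of a polytope depend on $\x$ in a Lipschitz way in the Hausdorff metric. Since $f$ is Lipschitz on the polytope, $\phi$ is Lipschitz on its domain, and 1.\ follows from Theorem~\ref{thm:main}.

For 2., write $\phi=\min_i\phi_i$, where $\phi_i$ is the value function of the $i$-th polytope. Its domain $\DD_i$ is a nonempty polytope, on which $\phi_i$ is Lipschitz. Let $\Pi_i$ be the Euclidean projection onto $\DD_i$. Write $\DD_i=\{\x\colon\ell(\x)\le0\text{ for all }\ell\in\LL_i\}$ with a finite set $\LL_i$ of affine functions. By Hoffman's bound we may scale these so that $\dist(\x,\DD_i)\le\max_{\ell\in\LL_i}\ell(\x)$ outside $\DD_i$. Fix $M_0<M$ with $M_0\le\min\phi$.

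Assign to each $\x\in\XX$ a \emph{type}. It consists of the set $J=\{i\colon\dist(\x,\DD_i)\le\eta\}$ and, for each $i\notin J$, a function $\ell_i\in\LL_i$ with $\ell_i(\x)>\eta$. The types come from a finite list that does not depend on $\eta$, so we may treat one type. The function
\[
\chi:=\min\Bigl\{M,\ \min_{i\in J}\phi_i\circ\Pi_i\Bigr\}
\]
is semialgebraic, bounded and Lipschitz on $\R^d$. At points of the given type, $\chi\ge\min\{\phi^\eta,M\}$.

Cover the graph of $\chi$ over $\XX$ by finitely many charts, and fix one of them, $(\xi,\chi\circ\xi)$ on $(0,1)^k$ with $k\le d$. Put $h:=\sqrt\eps$. On the fixed set $\{(\uu,\x)\colon\x=\xi(\uu)\}$, which has dimension $k$, consider the affine functions
\[
u_l-\varsigma(jh)\quad(1\le l\le k,\ |jh|\le\tfrac\pi2),
\qquad
\ell_i(\x)-\eta(1+h)^j\quad(i\notin J,\ 0\le j\le\bar j).
\]
Here $j$ is an integer, and $\bar j=O(h^{-1}\log(1/\eta))$ is chosen so that $\eta(1+h)^{\bar j}$ exceeds every $\ell_i$ on $\XX$. By Theorem~\ref{thm:signs}, these functions define $O(h^{-d}\log^d(1/\eta))$ sign classes.

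Take a class whose projection $\UU$ to the $\x$-space contains a point of the given type. Its parameters $\uu$ lie in the image under $\varsigma$ of a set of diameter $O(h)$. The chart composed with $\varsigma$ is $O(1)$-regular, as in the proof of Proposition~\ref{prop:thin}. After rescaling $\chi$, Proposition~\ref{prop:key} gives a quadratic underestimator $g$ of $\chi$ with error $O(\eps)$ on $\UU$. There are also numbers $s_i>0$ with $s_i\le\ell_i\le(1+h)s_i$ on $\UU$ for $i\notin J$. Hence
\[
\tilde g:=g-(M-M_0)\sum_{i\notin J}(\ell_i/s_i-1)^2
\]
satisfies $\tilde g\ge\chi-O(\eps)$ on $\UU$.

It remains to check that $\tilde g\le\phi_i$ on each $\DD_i$. If $i\in J$, then $\tilde g\le\chi\le\phi_i$ there. If $i\notin J$, then $\ell_i\le0$ there, so $\tilde g\le M-(M-M_0)\le\phi_i$. Thus $\tilde g$ underestimates $\phi$, and Proposition~\ref{prop:transfer} turns it into a cut at a further loss of $O(\eps)$. Dividing $\eps$ by a constant finishes the proof.
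\end{proof}

\section{Worst-case examples}

Our examples are nonpositive on their domains and vanish on an open set. We first show that a quadratic underestimator can be close to zero only on a shrunken Macbeath region.

\begin{prop}\label{prop:macbeath}
Let $\KK\subset\R^d$ be compact and convex, and let $g$ be a quadratic with $g\le0$ on $\KK$ and $g\le-\beta$ on $\bd\KK$, where $\beta\ge16\eps>0$. If $\x,\x'\in\KK$ satisfy $g(\x),g(\x')\ge-\eps$, then
\[
\x\pm t(\x'-\x)\in\KK\qquad\text{for }t:=\tfrac14\sqrt{\beta/\eps}.
\]
\end{prop}

\begin{proof}
Put $k(s):=g(\x+s(\x'-\x))$. Lagrange interpolation gives
\[
k(s)=(2s-1)(s-1)\,k(0)+s(2s-1)\,k(1)-4s(s-1)\,k(\tfrac12).
\]
We have $k(\frac12)\le0$ and $t\ge1$. For $s\in[-t,0]\cup[1,t]$ it follows that $k(s)\ge-(2s-1)^2\eps\ge-9t^2\eps>-\beta$. The two corresponding segments start in $\KK$ and avoid its boundary, so they stay in $\KK$.
\end{proof}

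\begin{thm}\label{thm:lower}
For every $d\ge1$ and every rational $\alpha\in(0,1]$, each bound in Theorems~\ref{thm:main} and~\ref{thm:poly} is attained up to a constant factor, for all sufficiently small $\eps$ and $\eta$, by a fixed QCQP of the respective class with compact $\FF$, $\XX=\dom\phi$ and $M=0$. For $\alpha=1$ one can take $\FF$ to be a box. For diagonal cuts in part 2 of Theorem~\ref{thm:main}, one can take a union of two polytopes.
\end{thm}

\begin{proof}
We use only that cuts are quadratic underestimators of $\phi$. As before, $\alpha=0$ stands for part 2 of Theorem~\ref{thm:main}.

\emph{The instances.}
For $\alpha>0$ put $\omega_\alpha(s):=\max\{s,0\}^\alpha$, and let $\omega_0$ be one on $[0,\infty)$ and zero elsewhere. For a quadratic $p$, the function $\phi=-\omega_\alpha\circ p$ with domain $[-2,2]^d$ is the value function of a QCQP with compact feasible set. If $\alpha=a/b$ with integers $1\le a\le b$, minimize $-y_a$ subject to
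\[
\x\in[-2,2]^d,\quad y_0=p(\x),\quad y_1\ge0,\quad y_{i+1}=y_1y_i\ \ (1\le i<b),\quad y_1(y_b-y_0)=0 .
\]
This $\phi$ satisfies \eqref{eqn:holder}. If $\alpha=0$, minimize $-y_1$ subject to $\x\in[-2,2]^d$, $y_0=p(\x)$, $y_1^2=y_1$ and $y_0y_1\ge0$. For linear $p$, the latter feasible set is a union of two polytopes.

\emph{Counting.}
Let $\eps\le\frac1{64}$, and let $\delta$ range over the dyadic numbers in $[\delta_0,\frac14]$. Here $\delta_0:=(16\eps)^{1/\alpha}$ if $\alpha>0$ and $\delta_0:=\sqrt d\,\eta$ if $\alpha=0$, so that always $\delta^\alpha\ge16\eps$. We will choose disjoint sets $\Omega_\delta$ of volume at least a constant times $\delta$, on whose union $\Omega$ the function $\phi$ vanishes, as does $\phi^\eta$ if $\alpha=0$. For a model of the required accuracy with $N$ cuts, the sets $\UU_g:=\{\x\in\Omega\colon g(\x)\ge-\eps\}$ cover $\Omega$. Suppose that $\vol\UU_g\le V_\delta$ whenever $\UU_g$ meets $\Omega_\delta$. Then $\sum_\delta\vol(\UU_g\cap\Omega_\delta)/V_\delta\le1$ for each $g$, and therefore
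\begin{equation}\label{eqn:count}
N\ge\sum_\delta\vol(\Omega_\delta)/V_\delta .
\end{equation}

\emph{Arbitrary cuts.}
Take $p(\x)=\|\x\|^2-1$ and $\Omega_\delta=\{\x\colon\delta<1-\|\x\|\le2\delta\}$. Let $\x\in\UU_g\cap\Omega_\delta$ and $\x'\in\UU_g$. Apply Proposition~\ref{prop:macbeath} with $\KK=\{p\le\delta\}$ and $\beta=\delta^\alpha$. For $\vv=t(\x'-\x)$ it gives $\|\x\pm\vv\|^2\le1+\delta$, so
\[
2|\x\T\vv|+\|\vv\|^2\le5\delta .
\]
Since $\|\x\|\ge\frac12$, these vectors $\vv$ fill a volume $O(\delta^{(d+1)/2})$. So we may take $V_\delta$ to be a constant multiple of $(\eps/\delta^\alpha)^{d/2}\delta^{(d+1)/2}$. Up to a constant, the terms of \eqref{eqn:count} are at least those of \eqref{eqn:sum} with $\kappa=(d-1)/2$. For small $\delta_0$, summation gives the orders in Theorem~\ref{thm:main}.

\emph{Diagonal cuts.}
Take $p(\x)=\e\T\x$ and $\Omega_\delta=\{\x\in[-1,1]^d\colon\delta<-\e\T\x\le2\delta\}$. For $\alpha=1$, $\phi$ is the value function of Example~\ref{ex:kink}, whose feasible set is a box. Let $g$ have the diagonal matrix $\Wb$, and let $\x\in\UU_g\cap\Omega_\delta$. For each $i$,
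\[
18\delta^2W_{ii}=g(\x+3\delta\e_i)+g(\x-3\delta\e_i)-2g(\x)\le-\delta^\alpha+2\eps\le-\tfrac12\delta^\alpha .
\]
For $\x'\in\UU_g$ we obtain
\[
0\ge g\Bigl(\frac{\x+\x'}2\Bigr)\ge-\eps-\tfrac14(\x-\x')\T\Wb(\x-\x')\ge-\eps+\frac{\delta^{\alpha-2}}{144}\|\x-\x'\|^2 .
\]
So we may take $V_\delta$ to be a constant multiple of $(\eps/\delta^\alpha)^{d/2}\delta^d$. Now \eqref{eqn:count} gives the orders in Theorem~\ref{thm:main} with $\kappa=d-1$.

\emph{A box.}
Let $\FF=[-2,2]^d\times[0,1]^{2d}$ and $f=\sum_{i=1}^d\bigl(y_i(1-x_i)+y_{d+i}(1+x_i)\bigr)$. Then $\phi=-\sum_i\max\{|x_i|-1,0\}$ on its domain. Apply Proposition~\ref{prop:macbeath} with $\KK=[-2,2]^d$ and $\beta=1$. The points of $[-1,1]^d$ at which a given cut has error at most $\eps$ form a set of diameter $O(\sqrt\eps)$. Hence $N(\eps)$ is at least of order $\eps^{-d/2}$.

\emph{A union of polytopes.}
Let $\KK=[0,2]^d$, and minimize $-\e\T\y$ subject to $\x\in\KK$, $\y\in\R^{2d}_+$, $\e\T\y\le1$ and $y_ix_i=y_{d+i}(2-x_i)=0$ for $1\le i\le d$. The feasible set is a finite union of polytopes. The value function is $0$ in the interior of $\KK$ and $-1$ on its boundary, so $\phi^\eta=0$ on $(\eta,1]^d$. If a cut is at least $-\eps$ at two points $\x,\x'$ of this cube, Proposition~\ref{prop:macbeath} gives $|x_i'-x_i|\le4\sqrt\eps\,x_i$ for all $i$. In the coordinates $\log x_i$, each cut therefore serves a set of diameter $O(\sqrt\eps)$ in a cube of side $\log(1/\eta)$. Hence $N(\eps,\eta)$ is at least of order $\eps^{-d/2}\log^d(1/\eta)$.
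\end{proof}

\section*{Conclusion and future research}

The copositive dual of Gabl and Bomze contains finite models of a QCQP value function whose worst-case size we have determined up to constants. For Lipschitz value functions, nonconvexity does not change the order $\eps^{-d/2}$, provided that arbitrary Hessians are allowed. The instance of Example~\ref{ex:kink} shows how much this freedom can matter: for $d\ge3$ it needs $O(\eps^{-1/2})$ arbitrary cuts, but order $\eps^{-(d-1)}$ diagonal ones.

Two questions remain open. We have not estimated how the constants grow with $n_y$ and the number of constraints. Also, our construction uses a global description of $\phi$, and we do not know whether a Benders scheme that selects each cut by one convex problem over \eqref{eqn:cut} can attain the same orders.

\end{document}
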